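\documentclass[amsmath,amssymb,preprint,11pt,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Validity and breakdown of phase reduction for hybrid oscillators with simultaneous switching or grazing-sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Phase reduction of hybrid limit cycles relies on one saltation matrix for each event. In general no such matrix exists when several switchings coincide or when the cycle grazes a sliding boundary. We study exponentially stable cycles of $C^2$ hybrid systems with finitely many events of these two kinds. We assume that coinciding switchings are transversal and have a well-defined first-order outcome, and that grazing is quadratic. For weak bounded forcing that may act on every state variable, we prove that a closed first-order equation for the phase gained per period exists if and only if a certain joint spectral radius $\rho$ is less than one. In that case we construct the equation, which is in general nonlinear in the forcing and has fading memory, and we bound its error per period uniformly in time. If $\rho>1$, suitable state-dependent forcing of size $\epsilon$ separates arbitrarily close phases by an amount of order one within $1/\epsilon$ periods. We also give a necessary and sufficient condition for the usual linear phase equation. The results are illustrated by a network of integrate-and-fire neurons and by an oscillator whose phase sensitivity is a Takagi function.
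\end{abstract}

\maketitle

\section{Introduction}

Rhythmic systems with impacts, resets or switches are commonly modeled as hybrid dynamical systems~\cite{diBernardo}. In many of them, several discrete events occur at the same instant. Synchronized neurons reach threshold together, and the legs of a hopping animal land together. Such coincidences are often enforced by symmetry, so they cannot be dismissed as accidents of the parameters.

The standard tool for weakly forced rhythms is phase reduction~\cite{Winfree,Kuramoto}. It replaces an oscillator driven by $\epsilon p$ with the scalar equation
\begin{equation}
\dot\theta=1+\epsilon\, z(\theta)\cdot p .\label{classical}
\end{equation}
Shirasaka, Kurebayashi and Nakao~\cite{SKN} extended this reduction to hybrid limit cycles. They proved that the asymptotic phase is differentiable and that its gradient $z$ solves an adjoint equation with jumps. They assume that the cycle meets each switching surface transversally and that every reset lands away from all switching surfaces, and they treat one switching at a time.

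Park \emph{et al.}~\cite{Park} obtained the corresponding jump condition for piecewise smooth vector fields. Related work covers local model reduction~\cite{BRS}, isostable coordinates~\cite{Wilson}, sliding along hard boundaries~\cite{Wang}, Koopman eigenfunctions~\cite{Katayama} and weakly coupled hybrid oscillators~\cite{Coombes,Saldi}. The phase responses in these works are linear in the perturbation.

For coinciding events, Burden \emph{et al.}~\cite{Burden} and Pace and Burden~\cite{Pace} showed that the flow is piecewise differentiable, with a piecewise linear first-order approximation. Order-dependent linearizations also govern the stability of synchronous firing~\cite{Timme}, and grazing of a sliding boundary gives a piecewise linear map as well~\cite{DKN}. Simpson studied the stability of fixed points of such maps and showed that a stable fixed point can give way to chaos under an arbitrarily small change of parameters~\cite{Simpson}. These results do not say whether the forced oscillator has a phase equation. The linear theory does not apply to it, and yet chaos in the amplitudes need not affect the phase.

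We answer this question for the class of cycles defined in Sec.~II, which contains that of Ref.~\cite{SKN} when the data are $C^2$. There are three cases, and we give algebraic conditions that separate them exactly. In the first, Eq.~(\ref{classical}) holds. In the second, it must be replaced by a closed equation with memory. In the third, no closed equation for the phase increments exists. The construction in the second case follows the ideas of fading memory and convergent dynamics~\cite{Boyd,Pavlov}, and our removal of irrelevant amplitudes is modeled on Kalman's unobservable subspace~\cite{Kalman}.

Section II specifies the systems. Section III states the results, and Sec.~IV applies them to injection locking and to two examples. Section V is a summary. The proofs are in Appendices A--G.

\section{Hybrid limit cycles}

The state is $s=(I,X)$, where $I$ belongs to a finite set and $X\in\R^N$. There are finitely many transitions $e:i\to j$, possibly several for the same pair. Each has a switching function $L_e$ and a reset map $\Phi_e$. The dynamics is
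\begin{align}
&\dot X=F(I,X)+\epsilon p(I,X,t) &&\text{while $L_e(X)>0$ for all $e$ leaving $I$},\label{ode}\\
&(I,X)\mapsto(j,\Phi_e(X)) &&\text{as soon as $L_e(X)\le0$ for some $e:I\to j$}.
\end{align}
A transition with $L_e\le0$ is called \emph{enabled}, and a fixed priority decides between enabled transitions. The functions $F$, $L_e$, $\Phi_e$ are $C^2$ in $X$. A forcing $p$ is \emph{admissible} if it is measurable in $t\in\R$, is $1$-Lipschitz in $X$, and satisfies $|p|\le1$.

For $\epsilon=0$, let $\chi:s_0(t)=(I_0(t),X_0(t))$ be a $T$-periodic solution along which $F\ne0$. It moves freely, with no transition enabled, except at the event times $0<\tau_1<\dots<\tau_m<T$. These times divide $[0,T]$ into $m+1$ \emph{arcs}. Each event is of one of the following two kinds.

\emph{(E1) Cascade of switchings.} Starting from $s_0(\tau_k-0)$, apply enabled transitions in every possible order. We require that the resulting tree of states be finite and that every leaf be $s_0(\tau_k+0)$. At each node $v$, with vector field $f_v$, every enabled transition must satisfy $L_e=0$ and $\nabla L_e\cdot f_v<0$.

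For a transition enabled at $v$, put $\ell_e(\xi)=-\nabla L_e\cdot\xi/(\nabla L_e\cdot f_v)$. This is the linearized time needed to reach $L_e=0$. A \emph{run} from $\xi_0=\xi$ is a path $v_0,\dots,v_q$ from the root to a leaf, along transitions $e_0,\dots,e_{q-1}$, such that
\begin{equation}
\begin{aligned}
&d_0=\min_e\ell_e(\xi_0),\qquad d_j=\max\{0,\min_e\ell_e(\xi_j)\}\quad(j\ge1),\\
&\ell_{e_j}(\xi_j)\le d_j,\qquad \xi_{j+1}=D\Phi_{e_j}\,(\xi_j+d_jf_{v_j}).
\end{aligned}\label{run}
\end{equation}
The minima are over the transitions enabled at $v_j$, and derivatives are taken at $v_j$. We require that
\begin{equation}
C_k(\xi)=\xi_q-(d_0+\dots+d_{q-1})f_{v_q}\label{salt}
\end{equation}
be the same for all runs from $\xi$. This means that the breaking of ties does not matter to first order. It holds automatically if the tree does not branch. We do not assume that the exact flow is continuous.

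\emph{(E2) Grazing-sliding.} No transition is enabled at $s_0(\tau_k)$. Near this point the motion is confined to $\{L\ge0\}$ by adding a term $W(X)\dot\lambda$ to Eq.~(\ref{ode}). Here $L$ and $W$ are $C^2$, $\nabla L\cdot W=1$, and $\lambda$ is continuous, nondecreasing, and constant while $L>0$. This describes a hard boundary, or a Filippov surface whose opposite vector field points toward it. We require that $L(X_0(t))$ have a nondegenerate minimum, equal to zero, at $\tau_k$. As in Ref.~\cite{DKN}, we set
\begin{equation}
C_k(\xi)=\xi+\max\{0,-\nabla L\cdot\xi\}\,W,\label{graze}
\end{equation}
with $\nabla L$ and $W$ evaluated at $X_0(\tau_k)$.

Throughout, $\beta=1$ if all events are of kind (E1), and $\beta=1/2$ otherwise.

Each \emph{saltation map} $C_k$ is continuous, positively homogeneous and piecewise linear (Appendix~\ref{appA}). Its \emph{pieces} are the matrices with which it agrees on some nonempty open set. The variational system with input $u$ is
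\begin{equation}
\dot\xi=A(t)\xi+u(t),\qquad \xi(\tau_k+0)=C_k(\xi(\tau_k-0)),\label{var}
\end{equation}
where $A(t)=DF(s_0(t))$. We write $\xi(T)=\cP(\xi(0);u)$, $\cP_0=\cP(\cdot\,;0)$ and $f=\dot X_0(0)$. We call $\chi$ a \emph{hybrid limit cycle} if, for some $K$ and some $\mu\in(0,1)$,
\begin{equation}
\operatorname{dist}(\cP_0^n(\xi),\R f)\le K\mu^n|\xi|\qquad(\xi\in\R^N,\ n\ge0).\label{stable}
\end{equation}
All results below assume this.

The setting of Ref.~\cite{SKN} is the case in which every event is a cascade with just one transition. Then Eq.~(\ref{salt}) is the usual saltation matrix, and Eq.~(\ref{stable}) is the Floquet stability condition.

\section{Phase reduction}

Let $H_0,\dots,H_m$ be the fundamental matrices of $\dot\xi=A\xi$ over the successive arcs. In place of one monodromy matrix, we have the finite family
\begin{equation}
\cS=\{H_mC^{(m)}H_{m-1}\cdots C^{(1)}H_0:\ C^{(k)}\text{ is a piece of }C_k\}.
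\end{equation}
Every member fixes $f$. Among the subspaces that are invariant under all of $\cS$ and do not contain $f$, there is a largest one, $E$ (Appendix~\ref{appB}). Deviations in $E$ never affect the phase to first order. The remaining amplitudes form the quotient space
\begin{equation}
Q=\R^N/(E+\R f),\qquad |\xi|_Q=\operatorname{dist}(\xi,E+\R f).
\end{equation}
The decisive quantity is the joint spectral radius~\cite{Rota} of $\cS$ on $Q$,
\begin{equation}
\rho=\lim_{n\to\infty}\ \max_{M_j\in\cS}|M_n\cdots M_1|_Q^{1/n},
\end{equation}
with $\rho=0$ if $Q=\{0\}$. Stability of $\chi$ does not imply $\rho<1$, because forcing can select sequences of pieces that the free motion never follows.

Choose $z_*\perp E$ with $z_*\cdot f=1$, and put $V=z_*^\perp$. A solution near $\chi$ crosses the local section $X_0(0)+V$ at successive times $t_n$ and points $X_0(0)+y_n$. If the unforced solution is at the state $s$ at time zero, its asymptotic phase is
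\begin{equation}
\Theta(s)=\lim_{n\to\infty}(nT-t_n)\pmod T.
\end{equation}

\begin{theorem}[Phase sensitivity]\label{thm1}
The phase $\Theta$ exists near $\chi$. Let $0<\alpha\le1$ satisfy $\rho^\alpha\mu^{1-\alpha}<1$. For each $\theta$ that is not an event time,
\begin{equation}
\Theta(I_0(\theta),X_0(\theta)+\xi)=\theta+Z(\theta;\xi)+O(|\xi|^{1+\alpha\beta}),\label{expansion}
\end{equation}
where $Z(\theta;\cdot)$ is positively homogeneous and locally H\"older continuous with exponent $\alpha$. It is the only $T$-periodic family of continuous functions of $\xi$ such that
\begin{equation}
Z(t;\xi(t))\text{ is constant},\qquad Z(\theta;a\dot X_0(\theta))=a\quad(a\in\R)\label{nladj}
\end{equation}
for all solutions $\xi(t)$ of Eq.~(\ref{var}) with $u=0$.
\end{theorem}

Equation~(\ref{nladj}) is a nonlinear adjoint problem. Its jump condition is $Z(\tau_k-0;\xi)=Z(\tau_k+0;C_k(\xi))$. We abbreviate $Z(0;\xi)$ to $Z(\xi)$. Note that $\alpha=1$ is allowed when $\rho<1$.

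From now on, a \emph{solution} is a forced solution that starts on the section at an arbitrary time $t_0$ with $|y_0|\le\epsilon$. Any fixed multiple of $\epsilon$ would serve equally well, and every orbit starting near $\chi$ comes within $O(\epsilon)$ of it after $O(|\ln\epsilon|)$ periods (Appendix~\ref{appA}). We lift $\theta(t)=\Theta(s(t))$ to $\R$ by counting crossings, so that $\theta(t_n)=nT+O(\epsilon)$. Define
\begin{equation}
\phi_n=\theta(t_n)-t_n,\qquad u_t(\tau)=p(s_0(\tau),t+\tau)\quad(0\le\tau\le T).
\end{equation}
Without forcing, $\phi_n$ is constant.

We use a weak notion of closure. The cycle is \emph{phase reducible} if, for every admissible $p$, there are a continuous function $G$ and numbers $\omega_n\to0$ such that
\begin{equation}
\limsup_{\epsilon\to0}\left|\frac{\phi_{n+1}-\phi_n}{\epsilon}-G(nT-\phi_n)\right|\le\omega_n\label{reducible}
\end{equation}
for all $n$, all $t_0$, and all initial points $y_0=\epsilon\eta$ with $\eta\in V$ and $|\eta|\le1$. The function $G$ may depend on the entire forcing in any way. The definition asks only that, after a transient, the phase determine its own increment to first order.

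\begin{theorem}[Criterion for phase reduction]\label{thm2}
The cycle is phase reducible if and only if $\rho<1$. More precisely:

(a) Let $\rho<1$. For each admissible $p$, the equation $Y(t+T)=\cP(Y(t);u_t)$ has a unique bounded solution $Y:\R\to Q$. The function
\begin{equation}
G(t)=Z(\cP(Y(t);u_t))-Z(Y(t))\label{G}
\end{equation}
does not depend on the representative of $Y(t)$, and it is bounded and Lipschitz. There is $\Lambda<1$ such that, for small $\epsilon$, every solution satisfies
\begin{equation}
\phi_{n+1}=\phi_n+\epsilon\,G(nT-\phi_n)+O(\epsilon^{1+\beta}+\epsilon\Lambda^n)\qquad(n\ge0).\label{closed}
\end{equation}
Two solutions with the same forcing obey $|\phi_n-\phi_n'|\le K(|\phi_0-\phi_0'|+\epsilon^\beta)$ for $n\le1/\epsilon$. All constants are independent of $p$, $t_0$ and $n$.

(b) If $\rho\ge1$, there is an admissible $p$, depending on $t$ only, for which no $G$ and $\omega_n\to0$ satisfy Eq.~(\ref{reducible}).

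(c) If $\rho>1$, there is $c>0$ with the following property. For every $\delta>0$ and every sufficiently small $\epsilon$, some admissible $p(I,X,t)$, which may depend on $\delta$ and $\epsilon$, has two solutions starting on $\chi$ with $|\phi_0-\phi'_0|\le\delta$ and $|\phi_n-\phi'_n|\ge c$ for some $n\le1/\epsilon$.
\end{theorem}

The function $Y$ is the steady amplitude response. It is found by iterating a contraction, so the influence of past forcing on $G$ decays geometrically. For every value of $\rho$, the crossing time and the class of $y_n$ in $Q$ obey a closed system up to $O(\epsilon^{1+\beta})$. No set of fewer than $\dim Q$ continuous amplitude coordinates determines the future first-order phase increments for all inputs (Appendix~\ref{appD}).

The next theorem identifies the cycles for which memory is unnecessary.

\begin{theorem}[Criterion for the linear phase equation]\label{thm3}
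The following are equivalent.

(i) $Z(\theta;\cdot)$ is linear for every $\theta$ that is not an event time.

(ii) There is a $T$-periodic solution of
\begin{equation}
\dot z=-A^\dag z,\qquad z\cdot\dot X_0=1,\qquad z(\tau_k-0)=C^\dag z(\tau_k+0),\label{adj}
\end{equation}
where $\dag$ is the transpose and the last condition holds for every $k$ and every piece $C$ of $C_k$.

(iii) There is a $T$-periodic $z$, Lipschitz on each arc, such that, uniformly over admissible $p$, solutions, and times $t_0\le a\le b$,
\begin{equation}
\theta(b)-\theta(a)=\int_a^b\bigl[1+\epsilon\,z(\theta(t))\cdot p(s_0(\theta(t)),t)\bigr]dt+O\bigl(\epsilon^{1+\beta}(1+b-a)\bigr).\label{integrated}
\end{equation}

(iv) There is a bounded Borel function $\Psi$ such that, for every admissible $p=p(t)$ vanishing outside $[0,T]$, the solution with $t_0=0$ and $y_0=0$ satisfies $\theta(T)=T+\epsilon\int_0^T\Psi(t,p(t))\,dt+o(\epsilon)$.

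If these conditions hold, then $Q=\{0\}$, and the solution of Eq.~(\ref{adj}) satisfies $Z(\theta;\xi)=z(\theta)\cdot\xi$ and Eq.~(\ref{integrated}).
\end{theorem}

In the setting of Ref.~\cite{SKN} each $C_k$ has one piece, so (ii) holds. Equation~(\ref{integrated}) then gives their phase equation with an error of $O(\epsilon^2)$ per period for all time. The error is stated in integrated form because $z$ has jumps. At a grazing-sliding event, (ii) requires $z$ to be continuous and $z\cdot W=0$. Condition (iv) shows that, when Eq.~(\ref{classical}) fails, no nonlinear function of the instantaneous forcing can replace $z\cdot p$.

\section{Examples}

We first consider injection locking when $\rho<1$. Let $p$ have period $T_{\rm ext}=T(1+\epsilon\Delta)$, with $\Delta$ bounded. By uniqueness, $Y$ and $G$ have the same period. Put $\psi_n=\phi_n+n(T_{\rm ext}-T)$ and $\Gamma(\psi)=G(-\psi)/T$. Then Eq.~(\ref{closed}) becomes
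\begin{equation}
\psi_{n+1}=\psi_n+\epsilon T[\Delta+\Gamma(\psi_n)]+O(\epsilon^{1+\beta}+\epsilon\Lambda^n).
\end{equation}
This is a perturbed Euler scheme for $\dot\psi=\epsilon[\Delta+\Gamma(\psi)]$. By Gronwall's inequality, the two agree within $O(\epsilon^\beta)$ for $1/\epsilon$ periods.

The locking condition holds for all time. Once $\Lambda^n\le\epsilon^\beta$, each step has size $O(\epsilon)$, and it has the sign of $\Delta+\Gamma$ wherever $|\Delta+\Gamma|>K\epsilon^\beta$. Hence $\psi_n$ stays bounded if $\Delta+\Gamma$ takes values both above $2K\epsilon^\beta$ and below $-2K\epsilon^\beta$. It is unbounded if $|\Delta+\Gamma|>2K\epsilon^\beta$ everywhere. The Arnold tongue is therefore read off from $\Gamma$ as usual, although $\Gamma$ is in general not a convolution with the forcing.

\subsection{Electrically coupled integrate-and-fire neurons}

Consider $N\ge2$ neurons with gap-junction coupling, a type of model studied in Ref.~\cite{Lewis}:
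\begin{equation}
\dot v_i=h(v_i)+g(\bar v-v_i)+\epsilon p_i,\qquad v_i\mapsto0\ \text{ when }v_i\ge1.
\end{equation}
A bar denotes the mean over $i$. We take $h$ of class $C^2$ and positive on $[0,1]$, write $h_0=h(0)$ and $h_1=h(1)$, and assume $0<g<h_1$. The coupling need not be weak. The synchronous orbit has period $T=\int_0^1dv/h(v)$ and one cascade with $N!$ firing orders. For $1\le j<N$, put $x_j=j/N$ and
\begin{equation}
\mu_j=\frac{h_1}{h_0}e^{-gT}\,\frac{h_0+g(1-x_j)}{h_1-gx_j},\qquad
\kappa_j=g\Bigl(\frac1{h_0}-\frac1{h_1}\Bigr)\frac{x_j(1-x_j)}{h_1-gx_j}.
\end{equation}
Assume $\max_j\mu_j<1$. For example, $h(v)=1+(5v-2)^2$ and $g=1$ give $T=3\pi/20$ and $\mu_j<3/4$ for every $N$.

Appendix~\ref{appG} shows that the orbit is a hybrid limit cycle with $\rho\le\max_j\mu_j$. Just before firing, the phase sensitivity is
\begin{equation}
Z(\tau_1-0;\xi)=\frac{\bar\xi}{h_1}+\sum_{j=1}^{N-1}\frac{\kappa_j}{1-\mu_j}\,(\xi_{(j)}-\xi_{(j+1)}),\label{ZIF}
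\end{equation}
where $\xi_{(1)}\ge\dots\ge\xi_{(N)}$ are the sorted components. Thus the network obeys Eq.~(\ref{closed}) with $\beta=1$, but it obeys Eq.~(\ref{classical}) if and only if $h_0=h_1$.

For constant currents $p_i$ with $\bar p=0$, the mean period is $T-\epsilon G+O(\epsilon^2)$, where
\begin{equation}
G=c_T\sum_{j=1}^{N-1}\frac{\kappa_j}{1-\mu_j}\,(p_{(j)}-p_{(j+1)})\label{GIF}
\end{equation}
with a constant $c_T>0$. If $h_1>h_0$, every such nonzero $p$ speeds up the rhythm at order $\epsilon$, and so does $-p$. A linear phase equation cannot produce this rectification.

\subsection{Takagi oscillator}

Let $X=(x,a,b)$, let $I\in\{1,2\}$, and let $F=(1,0,0)$ in both states. The transition $1\to2$ has $L=1-x$ and $\Phi=(x-1,a,b)$. There are two transitions $2\to1$, with $L=2a-x$ and $L=2(b-a)-x$. Both have $\Phi=(0,\mu x,\mu b)$, where $0<\mu<1$. The orbit $a=b=0$ has period one and a single cascade, and we put the section at $x=1/2$.

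The time spent in state 2 is $D=\max\{0,\min\{2a,2(b-a)\}\}$. Therefore
\begin{equation}
\cP_0(\xi_x,a,b)=(\xi_x-D,\ \mu D,\ \mu b).
\end{equation}
Since $0\le D\le|b|$, Eq.~(\ref{stable}) holds for every $\mu<1$. In the wedge $0<a<b$, the ratio $a/b$ follows the full tent map. Summing the delays gives
\begin{equation}
Z(\xi_x,a,b)=\xi_x-2b\sum_{n\ge0}\mu^n\operatorname{dist}(2^na/b,\mathbb Z).\label{takagi}
\end{equation}
Outside the wedge, $Z=\xi_x$. The series is Takagi's function when $\mu=1/2$~\cite{Takagi}.

Appendix~\ref{appG} shows that $\rho=2\mu$ and that the series is nowhere differentiable for $\mu\ge1/2$. For $\mu>1/2$, Theorem~\ref{thm1} gives every H\"older exponent below $\log_2(1/\mu)$, and no exponent above this value is possible.

By Theorem~\ref{thm2}, this stable oscillator is phase reducible exactly when $\mu<1/2$. The failure is already visible for a constant force. Take $p=(0,0,1)$ in state 1 and $p=0$ in state 2. On leaving state 1, the variables obey $(a,b)\mapsto(\mu D,\mu b+\epsilon)$. On the invariant line $b=\epsilon/(1-\mu)$, the ratio $a/b\in[0,1]$ follows a tent map of slope $2\mu$, whatever the value of $\epsilon$. For $\mu\ge1/2$, the fixed points $0$ and $2\mu/(1+2\mu)$ give coexisting orbits with periods
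\begin{equation}
1\qquad\text{and}\qquad1+\frac{2\epsilon}{(1-\mu)(1+2\mu)}.
\end{equation}
Both orbits stay within $O(\epsilon)$ of $\chi$, but their phases drift apart at a rate of order $\epsilon$.

\section{Summary}

For stable hybrid cycles with events of kinds (E1) and (E2), we determined when weak forcing admits a closed first-order equation for the phase increments. Such an equation exists exactly when $\rho<1$. It takes the linear form of Ref.~\cite{SKN} exactly when one adjoint solution is compatible with every piece of every saltation map. When $\rho>1$, the phase can become unpredictable on the time scale used for averaging.

The converse statements use forcing in all directions of the state space, so a restricted class of inputs may admit a reduction even when $\rho\ge1$. We have not treated impulse trains, Zeno behavior, square-root grazing impacts, cycles that slide for a positive time, or simultaneous impacts whose outcome depends on the breaking of ties.

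\appendix

\section{Approximation over one period}\label{appA}

The letter $K$ denotes constants that may change from line to line. They do not depend on $\epsilon$, $p$, $t_0$ or $n$.

\emph{Saltation maps.} At a node $v_j$, the conditions on $d_j$ and $e_j$ in Eq.~(\ref{run}) hold if and only if one of the following holds:
\begin{equation}
\begin{aligned}
&d_j=\ell_{e_j}(\xi_j)\le\ell_e(\xi_j)\text{ for all enabled }e,\ \text{ and }d_j\ge0\text{ if }j\ge1;\\
&j\ge1,\quad d_j=0,\quad \ell_{e_j}(\xi_j)\le0.
\end{aligned}\label{alt}
\end{equation}
Fix a path and one alternative at each node. The corresponding runs form a closed polyhedral cone, on which all variables are linear functions of $\xi_0$. Every $\xi$ has a run. Hence $\R^N$ is covered by finitely many closed convex cones on which $C_k$ is linear. The cones with interior already cover $\R^N$, since their union is closed and dense. The same is clear for Eq.~(\ref{graze}).

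Cutting a segment into parts that lie in single cones gives $C_k(\xi')-C_k(\xi)=C(\xi'-\xi)$, where $C$ is a convex combination of pieces. Also,
\[
C_k(\xi+a\dot X_0(\tau_k-0))=C_k(\xi)+a\dot X_0(\tau_k+0).
\]
In case (E1) this holds because the shift changes only $d_0$, by $-a$. In case (E2) it holds because $\nabla L\cdot\dot X_0(\tau_k)=0$. It follows that $\cP$ is positively homogeneous in $(\xi,u)$, that $Mf=f$ for $M\in\cS$, and that
\begin{equation}
\cP(\xi+af;u)=\cP(\xi;u)+af,\qquad \cP(\xi';u)-\cP(\xi;u)\in\operatorname{conv}(\cS)(\xi'-\xi).\label{P1}
\end{equation}

Let $H(t,t')$ be the fundamental matrix within an arc. The input enters $\cP$ only through the vectors $w_k=\int_a^bH(b,\tau)u(\tau)\,d\tau$, one for each arc $[a,b]$, and $\cP$ is Lipschitz in these vectors. For $u=u_t$ we have
\[
w_k=\int_{a+t}^{b+t}H(b,\tau-t)\,p(s_0(\tau-t),\tau)\,d\tau,
\]
which is Lipschitz in $t$. Therefore
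\begin{equation}
|\cP(\xi;u)-\cP_0(\xi)|\le K\|u\|_\infty,\qquad|\cP(\xi;u_t)-\cP(\xi;u_{t'})|\le K|t-t'|.\label{P2}
\end{equation}

\begin{lemma}\label{period}
If $r=|y_n|+\epsilon$ is small, the next crossing exists and
\begin{equation}
y_{n+1}-(t_{n+1}-t_n-T)f=\cP(y_n;\epsilon u_{t_n})+O(r^{1+\beta}).\label{one}
\end{equation}
\end{lemma}

\begin{proof}
Measure time from $t_n$ and put $\xi=X-X_0$. Away from events, $\dot\xi=A\xi+\epsilon u_{t_n}+O(r^2)$. We show that each event takes place in a time window of length $O(r^\beta)$ and sends an incoming deviation $\xi=O(r)$ to $C_k(\xi)+O(r^{1+\beta})$.

\emph{Case (E1).} Let $\xi_0$ be the deviation at $\tau_k$ obtained by ignoring the transitions. By transversality, the first transition occurs at a time $\tau_k+d_0$ with $d_0=O(r)$. Suppose the solution arrives near $v_j$ with deviation $\xi_j=O(r)$. The switching functions that are positive at $v_j$ stay positive, and the others decrease at a rate bounded away from zero. The solution therefore leaves along a branch of the tree after a time $d_j=O(r)$, with deviation $\xi_j+d_jf_{v_j}+O(r^2)$. It leaves either at a moment when $L_{e_j}=0\le L_e$ for all $e$, or immediately with $L_{e_j}\le0$. By Taylor's formula, Eq.~(\ref{alt}) and the recursion for $\xi_{j+1}$ hold up to $O(r^2)$.

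Hoffman's lemma~\cite{Hoffman} states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining linear equations and inequalities. Hence there is an exact run within $O(r^2)$ of $(\xi_j,d_j)_j$. Since $C_k$ is Lipschitz, the outgoing deviation is
\[
\xi_q-\sum_jd_jf_{v_q}+O(r^2)=C_k(\xi_0)+O(r^2).
\]

\emph{Case (E2).} Start at a time $t_*$ with $\lambda(t_*)=0$. Then $L(X(t))=q(t)+\lambda(t)$, where
\[
q(t)=L(X(t_*))+\int_{t_*}^t\nabla L(X)\cdot(F+\epsilon p)\,dt'.
\]
Skorokhod's reflection formula~\cite{Skorokhod} gives $\lambda(t)=\max\{0,-\min_{[t_*,t]}q\}$. In flow-box coordinates for $W$, this formula and Picard iteration also give existence and uniqueness of the solution.

First take $t_*$ a fixed short time before $\tau_k$. Since $L(X_0)\ge0$, both $\lambda(t)$ and $|\xi(t)|$ are at most $K(r+\int_{t_*}^t|\xi|)$. Gronwall's inequality shows that both are $O(r)$. The minimum of $L(X_0)$ is nondegenerate, so contact is confined to a window $|t-\tau_k|\le K\sqrt r$.

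Now take $t_*$ at the start of this window. Inside the window,
\[
q(t)=L(X_0(t))+\nabla L(X_0(\tau_k))\cdot\xi(t_*)+O(r^{3/2}).
\]
The total increase of $\lambda$ is thus $\max\{0,-\nabla L\cdot\xi(t_*)\}+O(r^{3/2})$. The deviation changes by $W(X_0(\tau_k))$ times this amount, up to $O(r^{3/2})$. This is Eq.~(\ref{graze}).

Within either window, the smooth part of Eq.~(\ref{var}) changes $\xi$ by $O(r^{1+\beta})$. Composing the arcs and events gives $\xi(T)=\cP(y_n;\epsilon u_{t_n})+O(r^{1+\beta})$. The section is reached within a time $O(r)$ of $T$, with velocity $f+O(r)$. This proves Eq.~(\ref{one}).
\end{proof}

The lemma holds for any section transverse to $f$. Let $\Pi\xi=\xi-(z_*\cdot\xi)f$, and let $P=\Pi\cP_0$ on $V$. By Eqs.~(\ref{stable}) and (\ref{P1}), $|P^n(y)|\le K\mu^n|y|$. Given $\nu\in(\mu,1)$, choose $l$ with $K\mu^l\le\nu^l/2$. Equations~(\ref{P2}) and (\ref{one}) give $y_{n+1}=P(y_n)+O(\epsilon+|y_n|^{1+\beta})$. Hence $|y_{n+l}|\le\nu^l|y_n|+K\epsilon$ when $|y_n|+\epsilon$ is small. By induction, for small $|y_0|+\epsilon$,
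\begin{equation}
|y_n|\le K(\nu^n|y_0|+\epsilon)\qquad(n\ge0).\label{iss}
\end{equation}

\section{The asymptotic phase and its regularity}\label{appB}

By Eqs.~(\ref{stable}) and (\ref{P1}), $|\cP_0^{n+1}(\xi)-\cP_0^n(\xi)|\le K\mu^n|\xi|$. The iterates therefore converge, locally uniformly, to a multiple of $f$. Define $Z$ by
\[
\lim_{n\to\infty}\cP_0^n(\xi)=Z(\xi)f.
\]
Then $Z$ is continuous and positively homogeneous, $Z\circ\cP_0=Z$, and $Z(\xi+af)=Z(\xi)+a$.

\emph{The subspace $E$.} Let
\[
E_Z=\{e:Z(\xi+e)=Z(\xi)\text{ for all }\xi\}.
\]
This set is an additive group that is closed under positive scaling, so it is a subspace. It does not contain $f$.

Let $E'$ be any $\cS$-invariant subspace that omits $f$, and let $e\in E'$. By Eq.~(\ref{P1}), $\cP_0^n(\xi+e)-\cP_0^n(\xi)\in E'$. In the limit, $[Z(\xi+e)-Z(\xi)]f\in E'$, so $e\in E_Z$. The sum $E$ of all such subspaces therefore lies in $E_Z$ and omits $f$. Thus $E$ is the largest of them, and $Z$ is invariant under translation by $E$.

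It follows that $\cP(\cdot\,;u)$ acts on $Q$ and that the \emph{gain}
\[
R(\xi;u)=Z(\cP(\xi;u))-Z(\xi)
\]
depends only on the class of $\xi$ in $Q$.

\emph{Proof of Theorem~\ref{thm1}.} Choose $\Lambda>\rho$ and $\nu$ such that $\mu<\nu<\min\{1,\Lambda\}$ and $\Lambda^\alpha\nu^{1-\alpha}<1$. If $\rho<1$, take $\Lambda<1$. As in Ref.~\cite{Rota}, define a norm on $Q$ by
\[
\|\xi\|=\sup_{n\ge0}\ \max_{M_j\in\cS}\Lambda^{-n}|M_n\cdots M_1\xi|_Q.
\]
By Eq.~(\ref{P1}),
\begin{equation}
\|\cP(\xi';u)-\cP(\xi;u)\|\le\Lambda\|\xi'-\xi\|.\label{lip}
\end{equation}
For $y\in V$, put $\gamma(y)=z_*\cdot\cP_0(y)$. Then $Z(y)=\sum_{n\ge0}\gamma(P^n(y))$. Since $z_*\perp E$, the function $\gamma$ is invariant under translation by $E$. Hence $|\gamma(y')-\gamma(y)|\le K\|y'-y\|$ on $V$.

The quantity $\|P^n(y')-P^n(y)\|$ is bounded both by $K\Lambda^n|y'-y|$ and by $K\nu^n(|y|+|y'|)$. We take the geometric mean of these bounds with weights $\alpha$ and $1-\alpha$ and sum over $n$. Together with $Z(\xi)=z_*\cdot\xi+Z(\Pi\xi)$, this gives
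\begin{equation}
|Z(\xi')-Z(\xi)|\le K|\xi'-\xi|^\alpha(|\xi|+|\xi'|)^{1-\alpha}.\label{holder}
\end{equation}

Now consider the unforced solution with $t_0=0$ and small $y_0=y$. Equation~(\ref{one}) gives $T+t_n-t_{n+1}=\gamma(y_n)+O(|y_n|^{1+\beta})$. By Eq.~(\ref{iss}), the phase exists and equals
\[
\vartheta(y)=\lim_{n\to\infty}(nT-t_n)=\sum_{n\ge0}\gamma(y_n)+O(|y|^{1+\beta}).
\]
The errors $e_n=\|y_n-P^n(y)\|$ satisfy $e_0=0$ and $e_{n+1}\le\Lambda e_n+K\nu^n|y|^{1+\beta}$. Hence $e_n\le K\Lambda^n|y|^{1+\beta}$. Also $e_n\le K\nu^n|y|$. The same geometric mean gives
\begin{equation}
\vartheta(y)=Z(y)+O(|y|^{1+\alpha\beta}).\label{vartheta}
\end{equation}

For general $\theta$, define $Z(\theta;\xi)=Z(\xi(T))$, where $\xi(t)$ solves Eq.~(\ref{var}) with $u=0$ and $\xi(\theta)=\xi$. The proof of Lemma~\ref{period} applies to the part of the period after $\theta$, with error $O(|\xi|^{1+\beta})$. By Eq.~(\ref{holder}), this error changes $Z$ by $O(|\xi|^{1+\alpha\beta})$. Together with Eq.~(\ref{vartheta}), this proves Eq.~(\ref{expansion}).

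Equation~(\ref{nladj}) follows from the definition. If $\tilde Z$ is another continuous periodic solution of it, then
\[
\tilde Z(0;\xi)=\lim_{n\to\infty}\tilde Z(0;\cP_0^n(\xi))=\tilde Z(0;Z(\xi)f)=Z(\xi).
\]
Invariance along solutions extends this equality to all $\theta$. \qed

For a forced solution, $\phi_n=nT-t_n+\vartheta(y_n)$, and $y_n=O(\epsilon)$ by Eq.~(\ref{iss}). Applying $Z$ to Eq.~(\ref{one}) and using Eqs.~(\ref{holder}) and (\ref{vartheta}), we obtain
\begin{equation}
\phi_{n+1}-\phi_n=\epsilon R(y_n/\epsilon;u_{t_n})+O(\epsilon^{1+\alpha\beta}).\label{gain}
\end{equation}

\section{Derivation of the closed phase equation}\label{appC}

We prove Theorem~\ref{thm2}(a), taking $\alpha=1$ and $\Lambda<1$.

By Eq.~(\ref{lip}), the map that sends $Y$ to the function $t\mapsto\cP(Y(t-T);u_{t-T})$ is a contraction on the bounded functions $\R\to Q$. By Eq.~(\ref{P2}), it preserves the closed set of functions whose bound and Lipschitz constant are at most $K/(1-\Lambda)$. Its unique fixed point $Y$ lies in this set. Since $Z$ is Lipschitz, $G(t)=R(Y(t);u_t)$ is bounded and Lipschitz.

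Let $e_n=\|y_n/\epsilon-Y(t_n)\|$. Because $t_{n+1}=t_n+T+O(\epsilon)$, we have
\[
Y(t_{n+1})=\cP(Y(t_n);u_{t_n})+O(\epsilon).
\]
Comparison with Eq.~(\ref{one}) in $Q$ gives $e_{n+1}\le\Lambda e_n+K\epsilon^\beta$. Hence $e_n\le K(\Lambda^n+\epsilon^\beta)$. Substituting this bound and $t_n=nT-\phi_n+O(\epsilon)$ into Eq.~(\ref{gain}) proves Eq.~(\ref{closed}). In particular, Eq.~(\ref{reducible}) holds with $\omega_n=K\Lambda^n$.

For two solutions with the same forcing,
\[
|\phi_{n+1}-\phi'_{n+1}|\le(1+K\epsilon)|\phi_n-\phi_n'|+K(\epsilon^{1+\beta}+\epsilon\Lambda^n).
\]
Iterating at most $1/\epsilon$ times proves the last assertion. \qed

\section{Nonexistence of a closed phase equation}\label{appD}

We show that forcing can apply any sequence of monodromy matrices to the difference of two solutions, and can then convert what remains of this difference into a phase shift.

On each arc $[a,b]$, fix a smooth bump function of integral one with support in the interior. Multiplying it by $H(\tau,b)w_k$ gives an input that produces any prescribed $w_k$. We call inputs of this form \emph{standard}. Their $C^1$ norm is at most $K\max_k|w_k|$.

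\begin{lemma}\label{steer}
Let $M\in\cS$, $r>0$ and $|\zeta|\le r$. There is a standard input $u$ with $\|u\|_{C^1}\le Kr$ such that $\cP(0;u)=\zeta$ and
\[
\cP(\xi;u)\equiv M\xi+\zeta\pmod E\qquad\text{whenever }|\xi|_Q\le r.
\]
\end{lemma}

\begin{proof}
By homogeneity, take $r=1$. For each piece occurring in $M$, choose an open cone on which $C_k$ agrees with it. Choose $w_0,\dots,w_{m-1}$ successively so that the trajectory from $0$ enters each event at a prescribed point of the corresponding cone. Choose $w_m$ so that this trajectory ends at $\zeta$. If the prescribed points are far enough from the boundaries of the cones, every trajectory with $|\xi|\le1$ uses the same pieces. Then $\cP(\xi;u)=M\xi+\zeta$. Equation~(\ref{P1}) extends this identity, modulo $E$, to $|\xi|_Q\le1$. The bound on $u$ is uniform because $\cS$ is finite.
\end{proof}

A \emph{probe} is a pair $(B,\zeta)$, where $B$ is a nonempty product of members of $\cS$ and $\zeta\in\R^N$. Its reading is
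\[
J_{B,\zeta}(\xi)=Z(\zeta+B\xi)-Z(\zeta)-Z(\xi).
\]
This is a continuous function of the class of $\xi$ in $Q$.

\begin{lemma}\label{probe}
If $J_{B,\zeta}(\xi)=0$ for every probe, then $\xi\in E+\R f$.
\end{lemma}

\begin{proof}
After subtracting a multiple of $f$, assume $Z(\xi)=0$. Then $B\xi\in E_Z$ for every nonempty product $B$. The span of these vectors is invariant and omits $f$, so it lies in $E$. Thus each $M\in\cS$ maps $E+\R\xi$ into $E$. In particular, $E+\R\xi$ is invariant. It omits $f$, because $Mf=f\notin E$. The maximality of $E$ gives $\xi\in E$.
\end{proof}

We call $\eta_0,\dots,\eta_n$ a \emph{chain} of length $n$ if $\eta_{j+1}=M_j\eta_j$ with $M_j\in\cS$, if $|\eta_j|_Q\le2$ for all $j$, and if $|\eta_n|_Q=1$.

\begin{lemma}\label{read}
There are constants $c_1,K_1,l>0$ with the following property. For every chain of length $n$, there are an integer $n'\in(n,n+l]$ and $n'$ successive standard inputs of $C^1$ norm at most $K_1$, such that the resulting iterates $\xi_j,\xi_j'$ of $\cP$ from $\xi_0=0$ and $\xi_0'=\eta_0$ satisfy
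\[
|S_{n'}-S_n|\ge c_1,\qquad\text{where } S_j=Z(\xi'_j)-Z(\xi_j).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{probe} and compactness, there are finitely many probes and $c_1>0$ such that every unit vector of $Q$ has a reading of modulus at least $c_1$ for one of them. Let $l$ bound the lengths of their products, and pick such a probe $(B,\zeta)$ for $\eta_n$.

Apply Lemma~\ref{steer} to $M_0,\dots,M_{n-1}$ and then to the factors of $B$. Use the offset $\zeta$ in the last step and the offset zero in all other steps. Since the set of probes is finite, one value of $r$ works for all chains. We obtain $S_n=Z(\eta_n)$ and $S_{n'}=Z(\zeta+B\eta_n)-Z(\zeta)$. Their difference is $J_{B,\zeta}(\eta_n)$.
\end{proof}

\emph{Proof of Theorem~\ref{thm2}(b).} If $\rho\ge1$, there are chains of every length $n\ge1$. Indeed, suppose there is none of length $n$. By scaling, every sequence $\eta_{j+1}=M_j\eta_j$ then satisfies
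\[
|\eta_j|_Q\le\tfrac12\max_{j-n\le i<j}|\eta_i|_Q\qquad(j\ge n).
\]
This implies $|\eta_j|_Q\le K2^{-j/n}|\eta_0|_Q$, with $K$ independent of the sequence. Hence $\rho<1$, a contradiction.

For each $n$, take a chain of length $n$. Changing representatives, we may assume $\eta_0\in V$ and $|\eta_0|\le K$. Multiply $\eta_0$ and the inputs of Lemma~\ref{read} by a constant $\sigma>0$, independent of $n$, so that they are bounded by one. Place the input sequences for $n=1,2,\dots$ on disjoint time intervals, and set $p=0$ elsewhere. This defines a single admissible $p(t)$.

Let $t_0$ be the start of the $n$th interval, and consider the solutions with $y_0=0$ and $y_0'=\epsilon\sigma\eta_0$. Fix $j<n'$ and let $\epsilon\to0$. By Eqs.~(\ref{P2}), (\ref{one}) and (\ref{gain}), both $jT-\phi_j$ and $jT-\phi'_j$ tend to $t_0+jT$, while
\[
\epsilon^{-1}\bigl[(\phi'_{j+1}-\phi'_j)-(\phi_{j+1}-\phi_j)\bigr]\to\sigma(S_{j+1}-S_j).
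\]
For some $j\in[n,n')$, this limit has modulus at least $\sigma c_1/l$. If Eq.~(\ref{reducible}) held with a continuous $G$, we would have $2\omega_j\ge\sigma c_1/l$. Since $n$ is arbitrary, $\omega_j$ cannot tend to zero. \qed

\emph{The number of amplitudes.} Equation~(\ref{one}) determines $t_{n+1}$ and the class of $y_{n+1}$ from $t_n$ and the class of $y_n$, up to $O(\epsilon^{1+\beta})$. Conversely, suppose that $\xi$ and $\xi'=\xi+\eta$ give the same gains for all bounded inputs. An input on the first arc can cancel $\xi$, after which the two trajectories behave as if they had started from $0$ and $\eta$. With no other input, equality of the gains gives $Z(\eta)=Z(\xi')-Z(\xi)$. Adding the inputs of Lemma~\ref{steer} for a probe gives $Z(\zeta+B\eta)-Z(\zeta)=Z(\xi')-Z(\xi)$. Hence every reading of $\eta$ vanishes, and $\eta\in E+\R f$.

Continuous coordinates on $V$ that determine all gains must therefore be injective on a complement of $E$ in $V$. By invariance of domain, there are at least $\dim Q$ of them.

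\section{Separation of phases on the averaging time scale}\label{appE}

We prove Theorem~\ref{thm2}(c). Two solutions whose phases differ by $2^{-k}$ can be given inputs that differ by a comparable amount. This difference is amplified in $O(k)$ periods and converted into a phase shift of order $\epsilon$. The result then follows from the convergence of $\sum k2^{-k}$.

\emph{Step 1: two lists of inputs.} By submultiplicativity, some product of length $n$ has norm at least $\rho^n$ on $Q$. Hence, for each $k\ge1$, there is a chain of length $O(k)$ with $|\eta_0|\le2^{-k}$. To obtain it, apply such a product to a maximally expanded vector with $|\eta_0|=|\eta_0|_Q=2^{-k}$, stop when the $Q$-norm first reaches or exceeds one, and scale down.

In Lemma~\ref{read}, one of $|S_n|$ and $|S_{n'}|$ is at least $c_1/2$. Cut the input sequence at that index. Form two lists by adding one period at the beginning. In one list the added input is zero. In the other it is the standard input on the last arc with $\cP(0;u)=\eta_0$. Multiply both lists by a small constant $\sigma$, fixed in Step 3. Their entries then have $C^1$ norm at most $K\sigma\le1$, and corresponding entries differ by at most $K\sigma2^{-k}$.

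Starting from $\xi=0$, the total gains of the two lists differ by at least $4c_2$, where $c_2=\sigma c_1/8$. Call the list with the larger gain $U_k'$ and the other one $U_k$.

The lists have length $O(k)$, the map $\cP$ is Lipschitz, and $Z$ satisfies Eq.~(\ref{holder}). Hence there is $K_2>0$ such that starting from any $|\xi|\le r_k=e^{-K_2k}$ changes each total gain by at most $c_2$. The final states have norm at most $e^{Kk}$. By Eq.~(\ref{stable}), we can append $O(k)$ zero inputs so that the final states satisfy $|\Pi\xi|\le r_k/2$. This does not change the gains. The two lists now have a common length of at most $K_3k$.

\emph{Step 2: growth of the phase difference.} Fix a large $k_0$ such that $K_3\sum_{k>k_0}k2^{-k}\le c_2/2$. Choose $k_1>k_0$ with $2^{-k_1}\le\delta$, and take $\epsilon$ small depending on $k_1$. Start two solutions with $y_0=y_0'=0$ and $\phi_0'-\phi_0=2^{-k_1}$.

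For the moment, drive them by separate signals $q(t)$ and $q'(t)$. On $[t_n,t_{n+1}]$, let $q(t)=u(t-t_n)$, where $u$ is the current entry of $U_k$. Define $q'$ in the same way from $U_k'$ and $t_n'$. Before each pass through the lists, choose $k$ so that $2^{-k}\le\phi_n'-\phi_n<2^{-k+1}$.

Only finitely many lists are used, so Eqs.~(\ref{one}) and (\ref{gain}) approximate each pass with a uniform error $o(\epsilon)$. If a pass starts with $|y|,|y'|\le\epsilon r_k$, it ends with the same bounds, and it increases $\phi'-\phi$ by at least $c_2\epsilon$. The index $k$ never increases, so the bounds persist. The phase difference therefore reaches $c=2^{-k_0}$ after at most
\[
\sum_{k_0<k\le k_1}K_3k\Bigl(\frac{2^{-k}}{c_2\epsilon}+1\Bigr)\le\frac1\epsilon
\]
periods. After that, set both signals to zero.

\emph{Step 3: one admissible forcing.} While $U_k$ is in use, the lag $h=t_n-t_n'$ lies in $[2^{-k-1},2^{-k+2}]$. Suppose that $q(t)$ or $q'(t)$ is nonzero. The bump functions have support inside the arcs, so for large $k_0$ both solutions are on the same arc of the same period. They lie within $O(\epsilon)$ of $X_0(t-t_n)$ and $X_0(t-t_n')$. Since $\dot X_0\ne0$,
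\[
|X(t)-X'(t)|\ge c_3h,\qquad |q(t)-q'(t)|\le K\sigma(h+2^{-k})\le3K\sigma h.
\]
Here $c_3>0$ and $K$ do not depend on $\sigma$ or $k$. Fix $\sigma$ with $3K\sigma\le c_3$.

At such times, define $p(I,\cdot,t)$ by projecting onto the segment $[X(t),X'(t)]$ and interpolating linearly between $q(t)$ and $q'(t)$. At all other times, set $p=0$. This forcing is admissible, and both trajectories are solutions for it. \qed

\section{The linear adjoint equation}\label{appF}

We prove Theorem~\ref{thm3}.

\emph{(i) implies (ii).} Write $Z(\theta;\xi)=z(\theta)\cdot\xi$. Equation~(\ref{nladj}) gives the differential equation, the normalization, and the identity $z(\tau_k-0)\cdot\xi=z(\tau_k+0)\cdot C_k(\xi)$. Restricting this identity to an open set on which $C_k=C$ gives the jump condition.

\emph{(ii) implies (iii).} Along Eq.~(\ref{var}), the function $z\cdot\xi$ is continuous at events and has derivative $z\cdot u$. The uniqueness in Theorem~\ref{thm1} gives $Z(\theta;\xi)=z(\theta)\cdot\xi$, and hence $R(\xi;u)=\int_0^Tz\cdot u\,d\tau$. The hyperplane $z(0)^\perp$ is $\cS$-invariant and omits $f$. Thus $Q=\{0\}$, and we may take $\alpha=1$.

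Fix $t\in[t_n,t_{n+1}]$ and switch off the forcing after time $t$. The new forcing is admissible, and the value of $\phi_{n+1}$ for the new solution is $\theta(t)-t$. Equation~(\ref{gain}) and $t_{n+1}-t_n=T+O(\epsilon)$ give
\[
\theta(t)-t-\phi_n=\epsilon\int_{t_n}^tz(t'-t_n)\cdot p(s_0(t'-t_n),t')\,dt'+O(\epsilon^{1+\beta}).
\]
In particular, $\theta(t')=nT+t'-t_n+O(\epsilon)$ on this interval. The function $\theta$ is measurable, since $\Theta$ is a limit of Borel functions.

The map $\theta\mapsto z(\theta)\cdot p(s_0(\theta),t')$ is bounded, and it is Lipschitz between events, uniformly in $t'$. Replacing $t'-t_n$ by $\theta(t')$ therefore changes the integrand by $O(\epsilon)$, except on a set of times of measure $O(\epsilon)$. The additional error is $O(\epsilon^2)$. Summing over the periods that meet $[a,b]$ proves Eq.~(\ref{integrated}).

\emph{(iii) implies (iv).} On $[0,T]$ we have $\theta(t)=t+O(\epsilon)$. The same replacement gives (iv) with $\Psi(t,p)=z(t)\cdot p$ for $|p|\le1$.

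\emph{(iv) implies (i).} By the proof of Lemma~\ref{period} and Theorem~\ref{thm1}, $\theta(T)=T+\epsilon Z(\cP(0;p))+o(\epsilon)$. Hence
\[
Z(\cP(0;p))=\int_0^T\Psi(t,p(t))\,dt.
\]
This quantity vanishes for $p=0$, so it is additive over inputs with disjoint supports.

Let $\theta$ lie inside an arc, and let $\xi_1,\xi_2$ be small. On two disjoint subintervals of this arc before $\theta$, choose inputs that produce the deviations $\xi_1$ and $\xi_2$ at time $\theta$. Their sum produces $\xi_1+\xi_2$. Therefore
\[
Z(\theta;\xi_1+\xi_2)=Z(\theta;\xi_1)+Z(\theta;\xi_2).
\]
Together with positive homogeneity, this shows that $Z(\theta;\cdot)$ is linear. The case $\theta=0$ follows by transport along the first arc. \qed

\section{Calculations for the examples}\label{appG}

\emph{The neural network.} After $j$ neurons have fired in the cascade, the others have velocity $h_1-gx_j>0$, and the fired ones have velocity $h_0+g(1-x_j)$. Let $w_j=\xi_{(j)}-\xi_{(j+1)}$ be the gaps of the incoming deviation. In a run, the neurons fire in sorted order, with $d_0=-\xi_{(1)}/h_1$ and $d_j=w_j/(h_1-gx_j)$. The outgoing deviation $\xi^+$ has the same order. Its gaps are $w_j^+=[h_0+g(1-x_j)]d_j$, and its smallest entry is $-h_0\sum_{j\ge0}d_j$. Tied neurons have equal outputs, so (E1) holds. The means are
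\[
\bar\xi=\xi_{(1)}-\sum_{j\ge1}(1-x_j)w_j,\qquad\bar\xi^+=-h_0\sum_{j\ge0}d_j+\sum_{j\ge1}x_jw_j^+.
\]
Substitution gives $\bar\xi^+/h_0-\bar\xi/h_1=\sum_j\kappa_jw_j$.

Let $v_0(t)$ be the synchronous orbit, with time measured from the reset. Between events,
\[
\dot\xi_i=h'(v_0)\xi_i+g(\bar\xi-\xi_i)+u_i.
\]
For $u=0$, the ratio $\bar\xi/h(v_0)$ is constant, and all differences are multiplied by $(h_1/h_0)e^{-gT}$. One period thus multiplies $w_j$ by $\mu_j$. This proves Eq.~(\ref{stable}), and summing the jumps of $\bar\xi/h(v_0)$ proves Eq.~(\ref{ZIF}).

To bound $\rho$, conjugate $\cS$ by $H_0$, so that a period starts just before the event. After relabeling the neurons by firing order, each matrix $M$ satisfies $(M\eta)_j-(M\eta)_{j+1}=\mu_j(\eta_j-\eta_{j+1})$ for every $\eta\in\R^N$. Hence, for $i<i'$,
\[
(M\eta)_i-(M\eta)_{i'}=\int_0^{\max_j\mu_j}\sum_{i\le j<i',\ \mu_j>r}(\eta_j-\eta_{j+1})\,dr.
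\]
The sequence $\mu_j$ is monotone, so each inner sum runs over an interval and telescopes. Thus $M$ multiplies the seminorm $\max_i\eta_i-\min_i\eta_i$ by at most $\max_j\mu_j$. This seminorm is a norm on $\R^N/\R(1,\dots,1)$, so $\rho\le\max_j\mu_j$.

For constant $p$ with $\bar p=0$, the steady deviation is ordered like $p$. Its gaps before firing satisfy
\[
w_j=\mu_jw_j+c_T(p_{(j)}-p_{(j+1)}),\qquad c_T=\int_0^T\frac{h_1e^{-g(T-t)}}{h(v_0(t))}\,dt.
\]
The gain per period is $\sum_j\kappa_jw_j$, which is Eq.~(\ref{GIF}).

\emph{The Takagi oscillator.} Let $e\in E$, so that $Z$ is invariant under translation along $\R e$. Comparing two points with $b<0$ shows that $e_x=0$. The wedge $0<a<b$, which is the set where $Z\ne\xi_x$, is then invariant under these translations. It contains no line in the $(a,b)$ plane, so $e=0$. Thus $Q$ is the $(a,b)$ plane, and $\cS$ acts on it by
\[
\begin{pmatrix}0&0\\0&\mu\end{pmatrix},\qquad
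\begin{pmatrix}2\mu&0\\0&\mu\end{pmatrix},\qquad
\begin{pmatrix}-2\mu&2\mu\\0&\mu\end{pmatrix}.
\]
These matrices are upper triangular, so $\rho=2\mu$.

Regard the series in Eq.~(\ref{takagi}) as a function of $a/b$. Its difference quotients over nested dyadic intervals of lengths $2^{-n}$ and $2^{-n-1}$ differ by $\pm(2\mu)^n$. For $\mu\ge1/2$ they cannot converge, so the series has no finite derivative at any point. Finally, the series vanishes at $0$ and is at least $\mu^{n-1}/2$ at $2^{-n}$. This excludes every H\"older exponent above $\log_2(1/\mu)$.

\end{document}
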